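# Limit Sets of the Distributed Subgradient Method With Edge-Based Event Triggers on Balanced Digraphs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper studies where the edge-based event-triggered subgradient method can end up on a balanced digraph. The agents share a compact convex constraint set with nonempty interior, and the edge thresholds are arbitrary below a vanishing envelope $E(l)$. Suppose that $E(l)$ decreases slowly and is asymptotic to $\kappa$ times the step-size. The outcome is then governed by $\rho=h\kappa\sup_l\sum_{i<j}|a_{ij}(l)-a_{ji}(l)|$, where $h$ is the gain and $a_{ij}$ are the weights. Firstly, the limit of a convergent run has stationarity residual at most $2\rho$ on a switching digraph, and at most $\rho/\ln 2$ on a fixed one. Both constants are optimal over their classes of digraphs when the initial triggered states are arbitrary. Secondly, for scalar problems, the limit set of a nonconvergent run is an interval on which the residual is at most $\rho$. Finally, on every fixed nonsymmetric digraph, the thresholds alone can produce every such interval from every initial condition. This converse assumes differentiable scalar costs whose sum is strictly convex, with an interior minimizer that does not minimize every local cost.

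**INDEX TERMS** Multiagent system, distributed optimization, edge-based event trigger, balanced digraph, limit set.

## I. INTRODUCTION

In distributed optimization, a group of agents minimizes a sum of private costs by exchanging estimates over a network. Event triggering saves communication by letting the agents work with outdated estimates. Most analyses ask how accurate these estimates must be for the method to succeed. This paper determines how far outdated estimates can displace its outcome.

### A. GENERAL STEP-SIZE

The distributed subgradient method and its projected form were developed in [1], [2]. Square summability of the step-size was removed in [3]. Li and Mu [4] combined such general step-sizes with event triggers on switching balanced digraphs. They analyze the step-size $1/\sqrt{l+1}$ with the threshold $c/(l+1)$. Their experiments also use the step-size $1/(l+1)$, which is proportional to the threshold and is not covered by their analysis.

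### B. EVENT-TRIGGER MECHANISM

An edge-based trigger keeps a separate triggered state and threshold for each neighbor. Kajiyama, Hayashi and Takai [5] proved convergence of such a method under summability conditions. Event-triggered methods on digraphs are also studied in [6]–[8]. The thresholds in [7] are summable, and the regret bounds in [8] need thresholds that decay faster than the step-size. An upper bound on the bias caused by a constant threshold is given in [9]. All these results are sufficient conditions or upper bounds.

### C. COMMUNICATION TOPOLOGY GRAPH

Suppose that each agent uses a single triggered state, both in its own update and in its broadcasts. The consensus step on a balanced digraph then preserves the average [10]. In smooth unconstrained problems, preserving the average permits thresholds larger than the step-size [11]. Edge-based triggers also preserve the average when the weights are symmetric. The algorithm of [4] is both edge-based and directed, and its trigger errors exert a net force on the average.

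### D. SUBGRADIENT METHODS WITH ERRORS

This force can be treated as an arbitrary bounded error, as in [12]–[14]. That approach gives the error level $2\rho$, with $\rho$ as in the abstract. However, trigger errors are not arbitrary, since a triggered state can only hold a value that its owner has visited. We therefore ask which limits and limit sets the thresholds can actually produce.

The contribution has three parts. Each concerns the proportional regime of Assumption 4 below.

1) In every dimension, limits have residual at most $2\rho$ under switching and at most $\rho/\ln 2$ on a fixed digraph (Theorem 3). With arbitrary initial triggered states, neither constant can be lowered over its class of digraphs (Theorem 4).

2) Nonconvergent runs obey distance bounds with the smaller error level $\rho$. For scalar problems, all their cluster points have residual at most $\rho$ (Theorem 2).

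3) For the scalar problems described in the abstract, on every fixed nonsymmetric digraph, we determine all limit sets that contain more than one point (Theorem 5).

We also show that symmetric weights allow any vanishing threshold (Theorem 1). An example shows that the convergence to a single point stated in [4, Theorem 3] can fail when the minimizer is not unique.

Section II formulates the problem, Section III proves the results, Section IV gives two examples, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, $\mathbf e_i$ is the $i$th unit vector, and $t^+=\max\{t,0\}$. For a closed convex set $\mathcal Z$, $P_{\mathcal Z}$ is the projection onto it and $d_{\mathcal Z}$ is the distance to it.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. ALGEBRAIC GRAPH THEORY

There are $N$ agents. At time $l$, agent $i$ gives weight $a_{ij}(l)\ge0$ to agent $j$, and $a_{ii}(l)=0$. The digraph is *balanced* if $\sum_ja_{ij}(l)=\sum_ja_{ji}(l)$ for all $i$. Let $L(l)$ be its Laplacian, let $h>0$ be a gain, and put $W(l)=I-hL(l)$.

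**Definition 1:** The *asymmetry* of the network is
$$\Gamma(l)=\sum_{i<j}|a_{ij}(l)-a_{ji}(l)|,\qquad \Gamma=\sup_l\Gamma(l).$$

By balance, at each time,
$$\gamma_i:=\sum_j(a_{ji}-a_{ij})^+=\sum_j(a_{ij}-a_{ji})^+,\qquad \sum_i\gamma_i=\Gamma(l).\tag{1}$$

### B. CONVEX OPTIMIZATION

For a convex function $f$ on a convex set $\mathcal X$, the *residual* at $p\in\mathcal X$ is
$$r(p)=\sup_{z\in\mathcal X\setminus\{p\}}\frac{(f(p)-f(z))^+}{\|p-z\|}.$$
It vanishes exactly at minimizers, and equals $\|\nabla f(p)\|$ at interior points of differentiability. When $\mathcal X$ is closed, $P_{\mathcal X}$ is nonexpansive and
$$\langle P_{\mathcal X}u-u,\;P_{\mathcal X}u-v\rangle\le0\qquad(v\in\mathcal X).\tag{2}$$

### C. PROBLEM FORMULATION

The agents minimize $f=\sum_if_i$ over $\mathcal X$, with optimal set $\mathcal X^*$. The step-size is $\alpha(l)$ and the threshold envelope is $E(l)$. Assumptions 1–3 hold throughout.

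**Assumption 1:** The set $\mathcal X\subset\mathbb R^n$ is compact and convex, with nonempty interior. Each $f_i:\mathbb R^n\to\mathbb R$ is convex. Let $C_g$ bound all their subgradients on $\mathcal X$.

**Assumption 2:** Every digraph is balanced. The diagonal entries and the nonzero entries of $W(l)$ are at least some $\mu>0$. For some $B$, the union of any $B$ consecutive digraphs is strongly connected.

**Assumption 3:** The sequences $\alpha(l)$ and $E(l)$ are positive and tend to zero, and $\sum_l\alpha(l)=\infty$.

The next assumption is used only where stated.

**Assumption 4:** $E$ is nonincreasing, $E(l+1)/E(l)\to1$, and $E(l)/\alpha(l)\to\kappa\in(0,\infty)$.

Under Assumption 4 we write
$$\rho=h\Gamma\kappa,\qquad \mathcal X_\rho=\{p\in\mathcal X:r(p)\le\rho\}.$$

### D. EVENT-TRIGGERED SUBGRADIENT PROJECTION ALGORITHM

Agent $i$ keeps a triggered state $\tilde x_{ij}$ for every $j$ that is ever its in-neighbor or out-neighbor. We call it the *register* $(i,j)$. With $g_i(l)\in\partial f_i(x_i(l))$, the algorithm of [4] for a common constraint set is
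$$\tilde x_{ij}(l)=\begin{cases}x_i(l),&\|x_i(l)-\tilde x_{ij}(l-1)\|\ge E_{ij}(l),\\ \tilde x_{ij}(l-1),&\text{otherwise},\end{cases}$$
$$z_i(l)=x_i(l)+h\sum_ja_{ij}(l)\big(\tilde x_{ji}(l)-\tilde x_{ij}(l)\big)-\alpha(l)g_i(l),\qquad x_i(l+1)=P_{\mathcal X}z_i(l).\tag{3}$$
The register is *refreshed* in the first case and *held* in the second. If $j$ never listens to $i$, then $\tilde x_{ij}$ is a local variable of $i$.

A *run* is a trajectory of (3) with initial states and registers in $\mathcal X$ and thresholds $0<E_{ij}(l)\le E(l)$. Every run satisfies
$$\|\tilde x_{ij}(l)-x_i(l)\|<E(l).\tag{4}$$

**Remark 1:** Conversely, every pattern of refreshes that respects (4) is a run. To hold a register, take $E_{ij}(l)=E(l)$. To refresh one with nonzero error, take $E_{ij}(l)$ no larger than that error.

Put $y(l)=\frac1N\sum_ix_i(l)$ and $\Phi_i(l)=x_i(l+1)-z_i(l)$. Summing (3) gives
$$N\big(y(l+1)-y(l)\big)=F(l)-\alpha(l)\sum_ig_i(l)+\sum_i\Phi_i(l),\tag{5}$$
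where the *trigger force* is
$$F(l)=h\sum_{i,j}\big(a_{ji}(l)-a_{ij}(l)\big)\tilde x_{ij}(l).$$

**Lemma 1** (see [1], [2]): There are $C>0$ and $\lambda\in(0,1)$ such that $|[W(l)\cdots W(t)]_{ij}-1/N|\le C\lambda^{l-t}$ for all $i,j$ and $l\ge t$.

## III. MAIN RESULTS

### A. THE PROPERTIES OF THE CONSENSUS ERROR AND THE TRIGGER FORCE

**Lemma 2:** In every run, $\|x_i(l)-y(l)\|$ and $\|x_i(l+1)-x_i(l)\|$ tend to zero. Under Assumption 4, both are $O(E(l))$.

*Proof:* The point $\sum_jW_{ij}(l)x_j(l)$ lies in $\mathcal X$. By (4) and nonexpansiveness, it is within $2E(l)+C_g\alpha(l)$ of $x_i(l+1)$. Lemma 1 gives
$$\|x_i(l)-y(l)\|\le C'\lambda^l+C'\sum_{t<l}\lambda^{l-t}\big(E(t)+\alpha(t)\big)\to0 .$$
Under Assumption 4, $E(t)\le C''\lambda^{-(l-t)/2}E(l)$ for $t\le l$, so this bound is $O(E(l))$. The claims about increments follow. ■

Thus all agents have the same set of cluster points as $y$. We call it the *limit set* of the run.

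For $\nu=(i,j,k)$, define the *gap* $D_\nu(l)=\tilde x_{ij}(l)-\tilde x_{ik}(l)$.

**Lemma 3:** There are weights $\omega_\nu(l)\ge0$, depending only on the digraph at time $l$, such that
$$F(l)=h\sum_\nu\omega_\nu(l)D_\nu(l),\qquad\sum_\nu\omega_\nu(l)=\Gamma(l).$$
Every gap satisfies $\|D_\nu(l)\|<2E(l)$. If either of its registers is refreshed at time $l$, then $\|D_\nu(l)\|<E(l)$. Otherwise $D_\nu(l)=D_\nu(l-1)$.

*Proof:* Take $\omega_{ijk}=(a_{ji}-a_{ij})^+(a_{ik}-a_{ki})^+/\gamma_i$, or zero if $\gamma_i=0$, and use (1). The bounds follow from (4), because a refreshed register equals $x_i(l)$. ■

A gap can therefore exceed $E(l)$ only by staying unchanged while the envelope shrinks. This observation is the source of the three constants.

**Lemma 4:** Let $\mathcal K\subset\operatorname{int}\mathcal X$ be compact. As $l\to\infty$, uniformly in $z\in\mathcal K$,
$$\frac N2\big(\|y(l+1)-z\|^2-\|y(l)-z\|^2\big)\le\|F(l)\|\,\|y(l+1)-z\|-\alpha(l)\big(f(y(l))-f(z)\big)+o(\alpha(l)).$$

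*Proof:* The left side is at most the inner product of (5) with $y(l+1)-z$. By Lemma 2, the point $v=z+x_i(l+1)-y(l+1)$ lies in $\mathcal X$ for large $l$. Hence (2) gives $\langle\Phi_i(l),y(l+1)-z\rangle\le0$. The subgradient inequality and Lemma 2 give
$$\langle g_i(l),y(l+1)-z\rangle\ge f_i(y(l))-f_i(z)-o(1).$$
Sum over $i$. ■

For a nonempty closed convex set $\mathcal Z\subset\mathcal X$ and $s\ge0$, put
$$R_s(\mathcal Z)=\max\{d_{\mathcal Z}(x):x\in\mathcal X,\ f(x)-f(P_{\mathcal Z}x)\le s\,d_{\mathcal Z}(x)\}.$$
By compactness, $R_s(\mathcal Z)$ is right-continuous in $s$. The next lemma is the usual descent argument for inexact methods (cf. [12], [13]), modified so that some times may be skipped.

**Lemma 5:** Let $\mathcal T$ be the set of times outside a family, possibly empty, of disjoint finite intervals $[p_k,q_k)$. Suppose that
$$\sum_k\max_{p_k\le l\le q_k}\|y(l)-y(p_k)\|<\infty,\qquad\sum_{l\in\mathcal T}\alpha(l)=\infty,\qquad\limsup_{l\in\mathcal T}\frac{\|F(l)\|}{\alpha(l)}\le s.$$
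Then $\limsup_ld_{\mathcal Z}(y(l))\le R_s(\mathcal Z)$.

*Proof:* **Step 1:** Move $\mathcal Z$ into the interior. Write $R=R_s(\mathcal Z)$, and fix $\eta>0$ and $z_0\in\operatorname{int}\mathcal X$. Put $\mathcal K=(1-\theta)\mathcal Z+\theta z_0$. As $\theta\downarrow0$, $P_{\mathcal K}\to P_{\mathcal Z}$ uniformly on $\mathcal X$. By compactness, there are $\theta,c>0$ such that $|d_{\mathcal K}-d_{\mathcal Z}|\le\eta$ and, on $\mathcal X$,
$$f(x)-f(P_{\mathcal K}x)-s\,d_{\mathcal K}(x)\ge2c\quad\text{whenever }d_{\mathcal K}(x)\ge R+2\eta .$$

**Step 2:** Apply Lemma 4 with $z=P_{\mathcal K}y(l)$. At every large $l\in\mathcal T$ with $d_{\mathcal K}(y(l))\ge R+2\eta$, the quantity $d_{\mathcal K}(y)^2$ drops by at least $2c\alpha(l)/N$. Its changes over the skipped intervals are summable. Hence $d_{\mathcal K}(y(l))<R+2\eta$ for infinitely many $l\in\mathcal T$.

Between two consecutive such times, $d_{\mathcal K}(y)$ can grow only in the first step and in skipped intervals. Both contributions tend to zero. Thus $\limsup d_{\mathcal Z}(y(l))\le R+3\eta$. ■

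### B. THE OPTIMIZATION ERROR OF THE MULTIAGENT SYSTEM

**Theorem 1 (Optimization):** If $\|F(l)\|=o(\alpha(l))$, then $d_{\mathcal X^*}(x_i(l))\to0$ for all $i$. This applies to every run if $\Gamma(l)E(l)=o(\alpha(l))$. It also applies to every run in which the registers of each agent always coincide.

*Proof:* Use Lemma 5 with no skipped intervals, noting that $R_0(\mathcal X^*)=0$. The two special cases follow from Lemma 3. ■

**Remark 2:** For symmetric weights, no summability of $E$ and no relation between $E$ and $\alpha$ is needed. The same holds on balanced digraphs if the sum in (3) is replaced by the average-preserving form $\sum_j(a_{ij}\tilde x_{ji}-a_{ji}\tilde x_{ij})$. Then (5) holds with $F=0$, and the proofs of Lemmas 2, 4 and 5 are unchanged.

**Theorem 2 (Nonconvergent runs):** Let Assumption 4 hold. A run that does not converge satisfies
$$\limsup_{l\to\infty}d_{\mathcal Z}(x_i(l))\le R_\rho(\mathcal Z)$$
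for every nonempty closed convex $\mathcal Z\subset\mathcal X$. In particular:

(a) If $n=1$, its limit set is an interval contained in $\mathcal X_\rho$.

(b) If $f$ is $\sigma$-strongly convex with minimizer $x^*$ on $\mathcal X$, its limit set lies within $\rho/\sigma$ of $x^*$.

*Proof:* **Step 1:** Divide time into epochs. Fix $\theta>1$, and let $[p_k,p_{k+1})$ be the set of times with $\theta^{-k-1}<E(l)/E(0)\le\theta^{-k}$. Let $q_k$ be the first time in this epoch such that every register has been refreshed during $[p_k,q_k]$. If there is no such time, put $q_k=p_{k+1}$.

**Step 2:** Bound the motion while an old register survives. Some register is held throughout $[p_k,q_k)$. By (4), its owner stays within $E(p_k)$ of a fixed point. Lemma 2 gives
$$\max_{p_k\le l\le q_k}\|y(l)-y(p_k)\|=O(\theta^{-k}),$$
which is summable.

**Step 3:** Bound the force on the set $\mathcal T$ of remaining times. At $l\in\mathcal T$, every gap was last set within the current epoch. Lemma 3 gives $\|F(l)\|\le h\Gamma\theta E(l)$.

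If $\sum_{\mathcal T}\alpha(l)$ were finite, Step 2 and Lemma 2 would make $y$ a Cauchy sequence. Hence Lemma 5 applies with $s=\theta\rho$. Let $\theta\downarrow1$.

**Step 4:** Deduce (a) and (b). For $n=1$, $\mathcal X_\rho$ is a closed interval containing $\mathcal X^*$, and outside it the slope of $f$ exceeds $\rho$ in absolute value. So $R_\rho(\mathcal X_\rho)=0$. The limit set is an interval because the increments vanish.

For (b), let $\mathcal Z$ consist of the points of $\mathcal X$ within $\rho/\sigma$ of $x^*$. For $x\in\mathcal X\setminus\mathcal Z$, the point $P_{\mathcal Z}x$ lies on the segment $[x^*,x]$. Along this segment, the slope of $f$ at distance $t$ from $x^*$ is at least $\sigma t$. So $R_\rho(\mathcal Z)=0$. ■

A convergent run can keep old registers at all times, and so can sustain a larger force.

**Theorem 3 (Convergent runs):** Let Assumption 4 hold, and let a run converge to $p$. Then $r(p)\le2\rho$. If the weights do not depend on time, then
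$$r(p)\le\frac{\rho}{\ln2}.$$

*Proof:* **Step 1:** Prove the first bound. Fix $z\in\operatorname{int}\mathcal X\setminus\{p\}$ and put $\chi=(f(p)-f(z))/\|p-z\|$. Such points are dense in $\mathcal X$, so it suffices to bound $\chi$.

The distance $V(l)=\|y(l)-z\|$ has a positive limit, and $\|F(l)\|\le2h\Gamma E(l)$. Dividing Lemma 4 by $(V(l)+V(l+1))/2$ gives
$$N\big(V(l+1)-V(l)\big)\le\|F(l)\|-\chi\alpha(l)+o(\alpha(l)).\tag{6}$$
Since $\sum\alpha(l)=\infty$, we obtain $\chi\le2\rho$.

**Step 2:** Show that the gaps must be large at all late times. From now on the weights are fixed. We may assume $\chi>\rho$, and we choose $\chi'\in(\rho,\chi)$. Define
$$\phi_\nu(l)=\max\{1,\|D_\nu(l)\|/E(l)\},\qquad Q(l)=h\kappa\sum_\nu\omega_\nu\phi_\nu(l).$$
By Lemma 3, $\|F(t)\|\le Q(l)E(l)/\kappa$ for all $t\ge l$.

Take $C_0$ with $\|x_i(l)-y(l)\|\le C_0E(l)$, and an integer $T>N\kappa(2C_0+3)/(\chi-\chi')$. Suppose that $Q(l)\le\chi'$ at a sufficiently large $l$. Then (6) gives
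$$V(l+T)\le V(l)-(2C_0+2)E(l).$$
Every agent has therefore moved by at least $2E(l)$. By (4), every register was refreshed during $(l,l+T]$, so
$$Q(l+T)\le\rho E(l)/E(l+T)\le\chi'.$$
The argument now repeats forever. Since $\sum_kE(l+kT)=\infty$, this contradicts $V\ge0$. Hence $Q(l)>\chi'$ for all large $l$.

**Step 3:** Average each gap in logarithmic time. Put $\tau_l=\ln(E(l)/E(l+1))$, so that $\sum\tau_l=\infty$. Fix $\nu$ and $U>2$.

There are infinitely many times with $\|D_\nu\|<E$, because a gap that is eventually constant must be zero. Cut the time axis at these times. On each piece $[t,t')$, and on each initial part of a piece, $\|D_\nu\|$ equals a constant $d$ with $d<E(t)$ and $d<2E(t'-1)$. For large $t$, the number $u=\max\{1,d/E(t')\}$ is thus at most $\min\{U,E(t)/E(t')\}$. Therefore
$$\sum_{l=t}^{t'-1}\phi_\nu(l)\tau_l\le\int_{E(t')}^{E(t)}\max\Big\{1,\frac de\Big\}\frac{\mathrm de}{e}=\ln\frac{E(t)}{E(t')}+u-1-\ln u\le\frac{U-1}{\ln U}\sum_{l=t}^{t'-1}\tau_l .$$
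The last inequality uses $u-1\le\frac{U-1}{\ln U}\ln u$ and $\ln u\le\ln(E(t)/E(t'))$.

Sum over the pieces and over $\nu$. This gives $\liminf Q(l)\le\rho(U-1)/\ln U$. By Step 2, $\chi'$ obeys the same bound. Let $U\downarrow2$ and $\chi'\uparrow\chi$. ■

### C. THE SHARPNESS OF THE CONSTANTS

**Theorem 4 (Sharpness):** Fix $\kappa>0$, $a\in(0,1]$ and $\epsilon>0$. Let $\alpha(l)=(l+l_0)^{-a}$ and $E=\kappa\alpha$. There are a fixed digraph with $\Gamma>0$ and linear costs on $[-1,1]$ with the following property. For all large $l_0$, some run with suitably chosen initial registers converges to $0$, and
$$r(0)>(1/\ln2-\epsilon)\rho.$$
With a suitable switching digraph, one can obtain $r(0)>(2-\epsilon)\rho$.

The construction staggers $m$ registers geometrically with ratio $2^{1/m}$. The same staggering gives the bound $m(2^{1/m}-1)$ in real-time scheduling [15].

*Proof:* **Step 1:** Construct the network. Fix $w,\sigma\in(0,1)$. Take $m$ so large that $q=2^{1/m}$ satisfies
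$$\sigma q\big(1+2(q-1)/w\big)<1.\tag{7}$$
Let $h=1/2$ and $N=2m+3$, with indices modulo $N$. The only weights are
$$a_{i,i+1}=w,\qquad a_{i,i+1+k}=w_k\quad(1\le k\le m),\qquad\sum_kw_k=1.$$
No link is two-way, so $\Gamma=N(1+w)$. Let $f_i(x)=-h\kappa\Lambda x$, with $\Lambda$ chosen below.

All agents start alike and follow the same pattern, so they share one state $x(l)$. The registers $\tilde x_{i+k,i}$, $1\le k\le m+1$, are held at $0$. The register $\tilde x_{i,i+1}$ is always refreshed. Write $\xi_k=\tilde x_{i,i+1+k}$ and $S=\sum_kw_k\xi_k$. While the projection is inactive,
$$v(l):=x(l+1)-x(l)=h\big(\Lambda E(l)-wx(l)-S(l)\big).\tag{8}$$

**Step 2:** Specify the refreshes. Put $c_j=\sigma E(0)q^{-j}$. Initially $x(0)=c_0$, and the $\xi_k$ are $c_0,c_{-1},\dots,c_{1-m}$, listed from newest to oldest.

Let $t_0=0$, and let $t_{j+1}$ be the first time after $t_j$ with $x\le c_{j+1}$. At that time the oldest $\xi_k$ is refreshed. We call $[t_j,t_{j+1})$ phase $j$.

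For the fixed digraph, take $w_k=1/m$ and $\beta=1/(m(q-1))$. For the switching digraph, put weight $1$ on the currently oldest $\xi_k$ and take $\beta=2/q$. In both cases $\beta\le2$, and we set
$$\Lambda=\sigma(w+\beta q).$$

**Step 3:** Control the phases. Let $\eta=\sup_l(1-E(l+1)/E(l))$, which tends to zero as $l_0\to\infty$. The constants in $O(\eta)$ below do not depend on $j$ or $l_0$. We show by induction that, for $l$ in phase $j$,
$$(1-O(\eta))c_j\le x(t_j)\le c_j,\qquad(1-O(\eta))c_{j+1}\le\sigma E(l)\le(1+O(\eta))c_j.\tag{9}$$

Assume the bounds on the stored values through $t_j$, and the upper bound on $\sigma E(t_j)$. These hold for $j=0$. Then $S$ is nonincreasing through phase $j$, and in this phase $(1-O(\eta))\beta c_j\le S\le\beta c_j$. Also $v(0)>0$, and (8) gives
$$v(l+1)\ge(1-hw)v(l)-h\Lambda\eta E(l).$$
For $\eta\le hw/2$ it follows that
$$v(l)\ge-(2\Lambda/w)\,\eta E(l).\tag{10}$$
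Since $x>c_{j+1}$ in phase $j$, (8) and (10) give the lower bound on $\sigma E(l)$. In particular, the phase ends.

At its last time $l$ we have $v(l)<0$, and (10) gives $x(l)\le c_{j+1}+O(\eta)E(l)$. Using only $S\le\beta c_j$ in (8), we obtain $\sigma E(l)\le(1+O(\eta))c_{j+1}$. Then (10) gives $x(t_{j+1})\ge(1-O(\eta))c_{j+1}$. These last two estimates do not use the constants from earlier phases, so the induction closes.

**Step 4:** Check (4). By (8), $x(l+1)$ is a convex combination of $x(l)$ and $(\Lambda E(l)-S(l))/w$. So (9) and (7) give, in phase $j$ and for small $\eta$,
$$c_{j+1}<x(l)\le c_j\big(1+\beta(q-1)/w+O(\eta)\big)<E(l).$$
Moreover $0<\xi_k\le c_{j+1-m}=2c_{j+1}<2x(l)$, so $|\xi_k-x(l)|<E(l)$. Hence (4) holds, and the projection is inactive for large $l_0$.

By Remark 1 this is a run. It converges to $0$, and
$$\frac{r(0)}\rho=\frac{\sigma(w+\beta q)}{1+w}.$$
As $m\to\infty$, $\beta q\to1/\ln2$ in the fixed case, while $\beta q=2$ in the switching case. Choose $w$ near $0$, $\sigma$ near $1$, and then $m$ large. ■

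### D. THE REALIZATION OF LIMIT SETS

**Theorem 5 (Limit sets):** Let Assumption 4 hold, let $n=1$, and let the digraph be fixed with $\Gamma>0$. Suppose that the $f_i$ are differentiable, that $f$ is strictly convex with minimizer $x^*\in\operatorname{int}\mathcal X$, and that $f_i'(x^*)\ne0$ for some $i$.

Then, for every initial condition and every nonempty compact interval $J\subset\mathcal X_\rho$, there are thresholds $0<E_{ij}(l)\le E(l)$ for which the limit set is $J$. The interval may be a single point. Together with Theorem 2, this shows that the limit sets of nonconvergent runs are exactly the nondegenerate compact subintervals of $\mathcal X_\rho$.

The difficulty is to move the agents against the gradient using only decisions to hold or refresh. We first do this in a model that describes (3) in units of $E(l)$.

*The scaled model.* A *configuration* $\zeta$ consists of states $x\in\mathbb R^N$ and registers $\xi_{ij}$. Fix $b\in\mathbb R^N$ with $s:=\sum_ib_i/(h\Gamma)\in(-1,1)$. A *word* is a finite sequence of refreshes $\xi_{ij}\leftarrow x_i$ and steps
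$$x\leftarrow x+\sum_{(i,j)}\xi_{ij}\mathbf d_{ij}-b,\qquad\mathbf d_{ij}=h(a_{ji}\mathbf e_j-a_{ij}\mathbf e_i).$$
It is *admissible* if all errors $|\xi_{ij}-x_i|$ are below $1$ whenever a step is taken. Write $\zeta\rightsquigarrow\zeta'$ if admissible words take $\zeta$ arbitrarily close to $\zeta'$.

Words act continuously in $(\zeta,b)$, and admissibility is an open condition. Hence $\rightsquigarrow$ is transitive. By balance $\sum\mathbf d_{ij}=0$, so the model is invariant under a common translation of all states and registers.

Call $(i,j)$ an *anchor* if $a_{ji}>a_{ij}$, and *free* otherwise. Put
$$M=I+\sum_{(i,j)\text{ free}}\mathbf d_{ij}\mathbf e_i^T.$$
This matrix is nonnegative, has positive diagonal, and has column sums $1-h\gamma_i$. We regard $M_{ji}$ as the probability of a jump from $i$ to $j$ in a Markov chain that is killed at $i$ with probability $h\gamma_i$.

If $\gamma_i=0$, all registers of $i$ are free. By strong connectivity and $\Gamma>0$, the chain can therefore reach a node with $\gamma_i>0$ from anywhere. So $M^t\to0$. With $G=(I-M)^{-1}$, the probability of reaching $j$ from $i$ is $G_{ji}/G_{jj}\le1$.

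Let $H=(H_e)$ be the vector of anchor values, and put
$$\bar x(H)=G\Big(\sum_{e\text{ anchor}}H_e\mathbf d_e-b\Big),\qquad u=x-\bar x(H).$$
The vector $s\sum_e\mathbf d_e-b$ has sum zero. So $hLx^\circ=s\sum_e\mathbf d_e-b$ has a unique solution with $\sum_i x_i^\circ=0$. The reference anchors $H^*_{ij}=x_i^\circ+s$ satisfy $\bar x(H^*)=x^\circ$.

We use two modes, both of which hold the anchors.

* *Relaxing.* All free registers are refreshed before every step. Then $u(t+1)=Mu(t)$.
* *Coasting at $j$.* This is the same, except that the free registers of $j$ are refreshed only before the first step.

Let $M_j$ be $M$ with column $j$ replaced by $\mathbf e_j$. During coasting,
$$u(t+1)=M_ju(t)+u_j(0)(M-I)\mathbf e_j.$$
The increments are thus $v(t)=M_j^t(M-I)u(0)$. The matrix $M_j$ describes the chain absorbed at $j$, so $M_j^t\to\mathbf e_j\mathbf e_j^TG/G_{jj}$ geometrically. Consequently, with an error bound uniform in $t$,
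$$v(t)\to-\frac{u_j(0)}{G_{jj}}\mathbf e_j,\qquad u(t)=-t\,\frac{u_j(0)}{G_{jj}}\mathbf e_j+O(\|u(0)\|).\tag{11}$$

Let $\zeta(H,j,\Delta)$ be the configuration with anchors $H$, free registers $\xi_{ik}=\bar x_i(H)$, and $u=\Delta\mathbf e_j$. Let $I_s$ be the set of numbers within $(1-|s|)/2$ of the segment between $0$ and $s$. We say that $\zeta$ is *ready at $(H,j)$* if $\zeta\rightsquigarrow\zeta(H,j,\Delta)$ for every $\Delta\in I_s$. Finally, put
$$\mathcal P=\Big\{s\pi:\pi\in\mathbb R^N,\ \pi\ge0,\ \sum_i\pi_i\le1\Big\}.$$
In Lemmas 6 and 7, all constants depend only on $h$ and the weights.

**Lemma 6:** There is $c\in(0,1)$ such that, with $\delta=c(1-|s|)$, every configuration satisfying
$$\|H-H^*\|_\infty\le\delta,\qquad d_{\mathcal P}(u)\le\delta,\qquad0<|u_j|\le\delta\tag{12}$$
is ready at $(H,j)$.

*Proof:* **Step 1:** Avoid exact cancellation. Let $\mathcal N$ be the subspace of vectors $u$ with $(M^tu)_j=0$ for all large $t$. Since $(M^t)_{jj}>0$, we have $\mathbf e_j\notin\mathcal N$.

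Coast at $j$. If $u(0),\dots,u(N)$ all lay in $\mathcal N$, then so would $v(0),\dots,v(N-1)$. By the Cayley–Hamilton theorem, so would every $v(t)$, which contradicts (11). Hence $u\notin\mathcal N$ after at most $N$ steps. Relaxing from there produces arbitrarily small vectors $u$ with $u_j\ne0$.

**Step 2:** Check admissibility. Both $M$ and $M_j$ preserve $\mathcal P$ and are nonexpansive in the $\ell_1$ norm. So $u$ stays within $O(\delta)$ of $\mathcal P$ in Step 1.

The error of an anchor of agent $i$ is $s-u_i+O(\delta)$. The error of a free register is a difference of two values of $u_i$. All errors are therefore at most $|s|+O(\delta)$, which is below $1$ for small $c$.

**Step 3:** Launch agent $j$. Among the small vectors of Step 1, choose a sequence tending to zero along which $u_j$ has constant sign. Coast at $j$ from these vectors. By (11), we come arbitrarily close to $\zeta(H,j,\Delta)$ for every $\Delta\in I_s$ of the opposite sign, and for $\Delta=0$. The errors on the way are at most $(1+|s|)/2+O(\delta)+o(1)<1$.

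For the other sign, first reach $\zeta(H,j,\Delta)$ with a small $\Delta\ne0$, and relax. Then $u_j(t)=\Delta(M^t)_{jj}$ has the sign of $\Delta$, and we launch again. ■

Define $\zeta^*(b)=\zeta(H^*,1,\delta/2)$. It depends continuously on $b$.

**Lemma 7:** There is $c_1\in(0,c)$ with the following property. If $\zeta$ satisfies (12) for some $j$, and $\|H-H^*\|_\infty\le\delta_1:=c_1(1-|s|)$, then $\zeta\rightsquigarrow\zeta^*(b)+t\mathbf 1$ for every $t\in\mathbb R$.

*Proof:* All anchor vectors in Step 1 are within $\delta_1$ of $H^*$.

**Step 1:** Pass readiness along an arc. Let $\zeta$ be ready at $(H,i)$, and let $a_{ji}>0$.

If $(i,j)$ is free, relax for one step from $\zeta(H,i,\Delta)$ with a small $\Delta\ne0$. Then $u_j=ha_{ji}\Delta\ne0$. By Lemma 6, $\zeta$ is ready at $(H,j)$.

If $e=(i,j)$ is an anchor, let $H'$ differ from $H$ exactly in the entry $e$. The number $\Delta=H'_e-\bar x_i(H)=s+O(\delta_1)$ lies in $I_s$. Refresh $e$ in $\zeta(H,i,\Delta)$. The anchors become $H'$, and
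$$u=\Delta\mathbf e_i-(H'_e-H_e)G\mathbf d_e=s\mathbf e_i+O(\delta_1),$$
$$u_j=-h(H'_e-H_e)(a_{ji}G_{jj}-a_{ij}G_{ji}).$$
Here $u_j\ne0$, because $a_{ji}>a_{ij}$ and $G_{jj}\ge G_{ji}$. For small $c_1$, Lemma 6 shows that $\zeta$ is ready at $(H',j)$.

**Step 2:** Tour the digraph. Let $|t|\le\delta_1$. By Lemma 6, $\zeta$ is ready at $(H,j)$. Follow a walk from $j$ to agent $1$ that uses every arc at least twice. Each traversal of an anchor must change its value, and two or more traversals allow any final value.

We can therefore end with the anchors $H^*+t\mathbf 1$, which gives $\zeta\rightsquigarrow\zeta^*(b)+t\mathbf 1$. The configuration $\zeta^*(b)$ itself satisfies the hypotheses. Translation invariance and transitivity now give every $t$. ■

*Proof of Theorem 5:* Let $\mathcal U=\{p\in\operatorname{int}\mathcal X:|f'(p)|<\rho\}$. This is an open interval containing $x^*$, and by strict convexity its closure is $\mathcal X_\rho$. For $p\in\mathcal U$, put $b_i(p)=f_i'(p)/\kappa$, so that $s=f'(p)/\rho$. Each $f_i'$ is continuous, by convexity.

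Let $\mathcal B(p)$ be the closed ball of radius $c_2(1-|s|)$ about $\zeta^*(b(p))$. We take $c_2<1/4$ so small that Lemma 7 applies throughout this ball. The run is *prepared at $p$* at time $l$ if its configuration, translated by $-p$ and divided by $E(l)$, lies in $\mathcal B(p)$.

**Step 1:** Transfer words to the algorithm. Let $\mathcal K\subset\mathcal U$ be compact, and fix a sign. For $p\in\mathcal K$ and $\zeta\in\mathcal B(p)$, Lemma 7 gives an admissible word that ends within a quarter of the radius from $\zeta^*(b(p))\pm\mathbf 1$. By compactness, finitely many words serve all such pairs $(p,\zeta)$. They end within half the radius, and their errors are uniformly below $1$.

Over the bounded duration of these words, uniformly in $p\in\mathcal K$ as the starting time $l\to\infty$,
$$\frac{E(t)}{E(l)}\to1,\qquad\frac{\alpha(t)f_i'(x_i(t))}{E(l)}\to b_i(p),$$
and the projection is inactive. By Remark 1, the words can be carried out in (3) at all sufficiently late times.

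Thus a run prepared at $p\in\mathcal K$ at a late time $l$ can be made prepared at $p\pm E(l)$, with the sign of our choice. This takes a bounded positive number of steps, during which all states stay within $O(E(l))$ of $p$.

**Step 2:** Prepare the run once. Fix a small $\eta>0$. Refresh all registers at time $0$. Afterwards, refresh all of them whenever some error reaches $\eta E(l)$, and hold all of them otherwise. By Theorem 1, $x_i(l)\to x^*$.

There are infinitely many refreshes. Otherwise every register would eventually equal $x^*$, and each agent would follow $x_i(l+1)=x_i(l)-\alpha(l)f_i'(x_i(l))$. For an agent with $f_i'(x^*)\ne0$, this contradicts $x_i(l)\to x^*$.

Take $b=b(x^*)$, for which $s=0$. By (5), $y(l+1)-y(l)=o(E(l))$. The bounded vector $\hat x=(x-y\mathbf 1)/E$ therefore satisfies
$$\hat x(l+1)=W\hat x(l)-b+O(\eta)+o(1).$$
Since $x^\circ=Wx^\circ-b$, Lemma 1 gives $\limsup\|\hat x(l)-x^\circ\|=O(\eta)$. Hence the scaled configurations just before the refreshes have a subsequential limit $\zeta_0$ within $O(\eta)$ of $\zeta(H^*,1,0)$. Some register of $\zeta_0$ has error at least $\eta$.

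If that register is an anchor, refreshing it and holding it give the same $x$ but different $\bar x(H)$. If it is free, the two choices followed by one step give the same $H$ but different $x$. In either case, one choice gives $0<\|u\|=O(\eta)$.

For small $\eta$, Lemma 7 now yields $\zeta_0\rightsquigarrow\zeta^*(b)$. Carry out a corresponding word at a sufficiently late time $l$ of the subsequence. As in Step 1, the run becomes prepared at $y(l)$, which is as close to $x^*$ as we wish.

**Step 3:** Sweep the interval. Let $p_0=x^*$. Choose $p_1,p_2,\ldots\in\mathcal U$ whose odd terms tend to $\min J$ and whose even terms tend to $\max J$.

Since $\sum E(l)=\infty$, Step 1 lets us travel from near $p_k$ to near $p_{k+1}$. It also lets us wait near $p_k$ for as long as we wish, by always moving toward $p_k$. Before each journey, wait until Step 1 is valid on a compact neighborhood in $\mathcal U$ of the segment ahead, with deviations below $1/(k+1)$. The limit set of the resulting run is $J$. ■

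## IV. EXAMPLES

The thresholds in Theorems 4 and 5 are tailored to the problem. The following examples, which are verified analytically, show the same effects with ordinary thresholds.

**Example 1 (One common threshold):** Take $N=3$, $h=1/2$, $\mathcal X=[-1,1]$ and $f_i\equiv0$. As in [4], let $\alpha(l)=1/\sqrt{l+1}$ and $E_{ij}(l)=E(l)=1/(l+1)$. The digraph switches between the two orientations of a triangle with unit weights. Start from
$$x_i=\tilde x_{i,i+1}=0,\qquad\tilde x_{i,i-1}=-1/30.$$
All agents share one state $x$. If $d$ is the distance between their two registers, then each step changes $x$ by $\pm d/2$, and the orientation selects the sign. Alternate between $0$ and $-1/60$ until $l=20$, so that no trigger fires.

Suppose that $l\ge20$, that $x$ equals one register, and that $E(l)/3\le d<E(l)$. This holds at $l=20$. Move away from the other register. It fires at the first $k$ with $(1+k/2)d\ge E(l+k)$, and $1\le k\le4$. The new distance $d'=kd/2$ satisfies
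$$\tfrac13E(l+k)\le d'<\tfrac45E(l+k-1)<E(l+k+2).$$
So the first register has not fired, and the stride can be repeated. To reverse direction, first take two steps back to the other register.

The speed is always at least $E(l)/6$, and $\sum E(l)=\infty$. The agents can therefore cross $[-1/2,1/2]$ infinitely often.

This example satisfies Assumptions 1–7 of [4], whose Algorithm 1 leaves the initial triggered states free. Hence the convergence to one point asserted in [4, Theorem 3] needs a further hypothesis. Under our Assumption 1, uniqueness of the minimizer suffices, by Theorem 1.

**Example 2 (Two threshold levels):** Take any fixed digraph satisfying Assumption 2 with $\Gamma>0$, and any $\sigma\in(0,1)$. On $\mathcal X=[-1,1]$, let
$$f_i(x)=-\kappa\sigma[(I-M)\mathbf 1]_i\,x,\qquad E(l)=\kappa\alpha(l)=\frac{\kappa}{l+l_0}.$$
Give the anchors the threshold $E(l)$ and the free registers the threshold $\eta E(l)$. Here $\eta$ is small and $l_0\ge\max\{1/\eta,\kappa\}$. Start the anchors at $0$, and all states and free registers at $\sigma E(0)$.

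While no anchor fires, the vector $\varepsilon(l)=x(l)-\sigma E(l)\mathbf 1$ satisfies
$$\varepsilon(l+1)=M\varepsilon(l)+O(\eta E(l)),\qquad\varepsilon(0)=0.$$
Since $M^t\to0$ geometrically, $\|\varepsilon(l)\|=O(\eta E(l))$ for small $\eta$. Thus $|x_i(l)|<E(l)$, and no anchor ever fires.

The run converges to $0$, where $r(0)=\kappa\sigma\mathbf 1^T(I-M)\mathbf 1=\sigma\rho$. So thresholds of the form $c_{ij}/(l+l_0)$ already approach the level $\rho$ on every such digraph.

## V. CONCLUSION

On a balanced digraph, edge-based triggers exert a net force controlled by the asymmetry of the weights. When the envelope is proportional to the step-size, the worst residual of a limit is $2\rho$ over switching digraphs and $\rho/\ln2$ over fixed ones. For scalar nonconvergent runs the bound is $\rho$, and under the hypotheses of Theorem 5 every interval allowed by this bound occurs. The bias disappears if the weights are symmetric, if the step-size dominates the envelope, or if the update is written in average-preserving form.

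Two questions are not settled here. One is the exact constant for convergent runs on an individual fixed nonsymmetric digraph, which lies in $[1,1/\ln2]$. The other is the classification of limit sets in dimension $n\ge2$.
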